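# Inference under minimization with many strata: sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization is often chosen when a trial has too many strata for stratified blocks, yet the theory supporting a stratified analysis of this design keeps the number of strata fixed. Xin, Liu and Ma (2024) proved a central limit theorem for the stratified difference-in-means with $n$ units and a diverging number $K$ of strata. They assumed uniform within-stratum balance and left its validity under minimization as a conjecture. We settle this question for strata of comparable probability in two settings: two factors with arbitrary dependence, and any number of independent factors of which all but one are uniform. In both, uniform balance holds if and only if $K\log K=o(n)$. We also prove the central limit theorem under a strictly weaker condition, for an unbiased extension of the estimator that tolerates empty arms. In the same settings, minimization satisfies the weaker condition if and only if $K=o(n)$. The asymptotic variance is unchanged and can be estimated consistently.

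## 1. Introduction

Randomized trials commonly use baseline covariates when assigning treatment. Stratified block randomization balances the arms within each combination of covariate levels. Minimization (Taves, 1974; Pocock and Simon, 1975) balances them within each level of each covariate separately. This makes it attractive in multicenter trials, where the combinations are numerous.

For a fixed number of strata, inference is well understood. Bugni, Canay and Shaikh (2018, 2019) developed model-free methods for covariate-adaptive designs, and Ye, Yi and Shao (2022) covered minimization. Hu and Zhang (2020), building on Hu and Hu (2012), showed that minimization keeps marginal imbalances bounded in probability, while within-stratum imbalances grow like $\sqrt n$. Johnson, Gekhtman and Kuznetsova (2022) studied the limiting correlations of these imbalances for equally likely strata.

Xin, Liu and Ma (2024), henceforth XLM, allowed the number $K$ of strata to diverge. Their main result, Theorem 4.1, requires that every stratum contain both arms and that the treated proportions converge uniformly. For equally likely strata and $K=O(n^\kappa)$, they verified this under simple randomization when $\kappa<1/2$ and under stratified block randomization when $\kappa<1$. They left minimization as a conjecture (their Remark 3.1). More recently, Tao and Zhang (2026) allowed a diverging number of features and bounded the imbalance of the features that enter the assignment rule. For a fixed biased coin, they left open the behavior of other covariates, which include the stratum indicators.

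The difficulty is that minimization does not monitor individual strata. Their balance comes from averaging over a Markov chain whose dimension grows with $n$, so ergodicity for each fixed $K$ does not suffice.

This paper makes three contributions. First, it finds the exact range, $K\log K=o(n)$, in which minimization satisfies the assumption of XLM, for two classes of covariate distributions. One class contains the equally likely case with any numbers of factors and levels, and the other requires no independence or symmetry. Second, it extends the central limit theorem of XLM to a condition that permits empty arms and badly balanced strata. Third, it shows that minimization meets this condition exactly when $K=o(n)$ in both classes, and gives asymptotically exact confidence intervals throughout that range.

## 2. Setup and Assumptions

### 2.1 Setup

For each $n$, let $(Y_i(0),Y_i(1),S_i)$, $i=1,\dots,n$, be i.i.d. The stratum $S_i$ takes $K$ values, with probabilities $p(s)>0$. The distribution and the design may depend on $n$, which we mostly suppress. Unit $i$ receives $A_i\in\{0,1\}$, and we observe $Y_i=Y_i(A_i)$. Write $S^{(n)}$ and $A^{(n)}$ for the vectors of strata and assignments, and let $\xi_i=2A_i-1$.

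Let $\mu_a(s)$ and $\sigma_a^2(s)$ be the mean and variance of $Y_i(a)$ given $S_i=s$, and let $\tau(s)=\mu_1(s)-\mu_0(s)$. The estimand is $\tau=E\tau(S_i)$. The target proportions are $\pi_1(s)$ and $\pi_0(s)=1-\pi_1(s)$.

Stratum $s$ has $n(s)$ units. Its cell $(a,s)$ consists of the $n_a(s)$ units in arm $a$ and has sample mean $\hat\mu_a(s)$, set to zero if the cell is empty. Sums weighted by $n(s)$ run over nonempty strata. Define

$$
\hat\tau=\sum_s\frac{n(s)}n\{\hat\mu_1(s)-\hat\mu_0(s)\},\qquad
V_n=E\left\{\frac{\sigma_1^2(S_i)}{\pi_1(S_i)}+\frac{\sigma_0^2(S_i)}{\pi_0(S_i)}\right\}+\operatorname{var}\{\tau(S_i)\}.
$$

To handle empty cells, let $e_i(a)=P(A_i=a\mid S^{(n)},A_1,\dots,A_{i-1})$. In a sequential trial, this is the probability used to randomize unit $i$. Let $i(s)$ be the last unit in stratum $s$, and write $e_a(s)=e_{i(s)}(a)$. Let $I_a(s)$ indicate that no earlier unit of that stratum received arm $a$. Put

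$$
\kappa_a(s)=\begin{cases}1,&I_a(s)=0,\\ 1\{A_{i(s)}=a\}/e_a(s),&I_a(s)=1,\end{cases}
\qquad
g_a(s)=\frac{n(s)\kappa_a^2(s)}{n_a(s)},
$$

with $0/0=0$. The *completed* stratified difference-in-means is

$$
\tilde\tau=\sum_s\frac{n(s)}n\{\kappa_1(s)\hat\mu_1(s)-\kappa_0(s)\hat\mu_0(s)\}.
$$

It applies the weighting of Horvitz and Thompson (1952) only at the last opportunity to fill a cell. It equals $\hat\tau$ whenever every cell has at least two units.

### 2.2 Assumptions

The first five assumptions are those of XLM. Each applies to both arms.

**(A1)** For some $\varepsilon>0$, both $E\{|Y_i(a)-\mu_a(s)|^{2+\varepsilon}\mid S_i=s\}$ and $E|Y_i(a)|^{2+\varepsilon}$ are bounded uniformly in $n$ and $s$.

**(A2)** $\liminf_n E\sigma_a^2(S_i)>0$.

**(B1)** Given $S^{(n)}$, the assignments are independent of the potential outcomes.

**(B2)** $\inf_{n,s}\pi_a(s)>0$.

**(B3)** $P\{\min_s n_a(s)\ge1\}\to1$ and $\max_s|n_a(s)/n(s)-\pi_a(s)|=o_P(1)$.

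The second bound in (A1) is automatic in XLM, where the law of $Y_i(a)$ does not vary with $n$. We replace (B3) by a condition on averages.

**(B3\*)** Both of the following tend to zero in probability:

$$
\Delta_n=\sum_{s,a}\frac{n(s)}n\left|g_a(s)-\frac1{\pi_a(s)}\right|,\qquad
R_n=\frac1n\sum_{s,a:\,I_a(s)=1}n(s)^2\left\{\frac1{e_a(s)}-1\right\}\{1+\mu_a^2(s)\}.
$$

For biased-coin designs there is a simple sufficient condition.

**(B4)** $e_i(a)\ge\eta$ for a fixed $\eta>0$, $K=o(n)$, and $\sum_s|n_1(s)-\pi_1(s)n(s)|=o_P(n)$.

**Proposition 2.1.** Assume (A1), (B1) and (B2).

1. (B3) implies both (B3\*) and $\sqrt n(\tilde\tau-\hat\tau)=o_P(1)$.
2. (B4) implies (B3\*).

## 3. Examples

Consider factors $j=0,\dots,m$, where $m\ge1$ and factor $j$ has $L_j\ge2$ levels. A stratum is a profile $s=(s_0,\dots,s_m)$, so $K=\prod_jL_j$. Fix positive weights $w_j$ that sum to one, and define

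$$
D_t(s)=\sum_{i\le t}\xi_i1\{S_i=s\},\qquad
x_t(j,l)=\sum_{s:\,s_j=l}D_t(s),\qquad
f_t(s)=\sum_jw_jx_t(j,s_j).
$$

Minimization treats unit $t+1$ with probability $\lambda$, $1/2$ or $1-\lambda$ according as $f_t(S_{t+1})$ is negative, zero or positive. Here $\lambda\in(1/2,1)$ is fixed, and $\rho=2\lambda-1$. This is the Pocock–Simon rule for the weighted sum of squared marginal imbalances. It satisfies (B1) and (B2) with $\pi_a(s)=1/2$, and it has $e_i(a)\ge1-\lambda$.

The quantities $m$, $L_j$, $w_j$ and $p$ may all vary with $n$. We use the following comparability condition.

**(M)** For a fixed $\gamma>0$, $\gamma/K\le p(s)\le1/(\gamma K)$ for all $s$, and $w_j\ge\gamma/(m+1)$ for all $j$.

**Example 3.1 (Sites and uniform prognostic factors).** The probability $p(s)$ depends only on $s_0$. Thus factor 0, such as the site, may have unequal level probabilities, and the other factors are independent and uniform. Equally likely strata are a special case.

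**Proposition 3.1.** In Example 3.1, even without (M),

$$
\frac1nE\sum_s|D_n(s)|\le41\Big(\frac Kn\Big)^{1/4}+\Big(\frac Kn\Big)^{1/2}+\Big(\frac{L_0}{w_0n}\Big)^{1/2}.\tag{1}
$$

If (M) holds and $K\log K\le n$, then for a constant $C$ depending only on $\gamma$ and $\lambda$,

$$
E\max_s\frac{|D_n(s)|}{np(s)}\le C\Big(\frac{K\log K}n\Big)^{1/4}.\tag{2}
$$

**Example 3.2 (Two dependent factors).** There are two factors, and $p$ is any distribution allowed by (M). Either or both numbers of levels may diverge. For instance, each site may have its own distribution of risk groups.

**Proposition 3.2.** In Example 3.2, assume (M). The left side of (1) tends to zero if $K=o(n)$. The left side of (2) tends to zero if $K\log K=o(n)$.

These results give exact thresholds.

**Theorem 3.1.** Consider minimization in Example 3.1 or 3.2, under (M) and (A1).

1. (B3) holds if and only if $K\log K=o(n)$. In that case $\min_{a,s}n_a(s)\to\infty$ in probability.
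2. Each of (B3\*) and (B4) holds if and only if $K=o(n)$.

**Remark 3.1.** Part 1 answers the question of XLM in these examples. It also verifies their Assumption (B3′), which asks for two units per cell. Hence the design assumptions of their results on regression adjustment and variance estimation hold under minimization when $K\log K=o(n)$.

**Remark 3.2.** The proof for Example 3.1 exchanges two levels of a factor when their imbalances meet. For Example 3.2, we observe that minimization is a monotone particle system of the misanthrope type (Cocozza-Thivent, 1985). The coupling of such systems, and the idea that opposite discrepancies cancel, are classical (Liggett, 1976). We apply them to the process and its mirror image, and obtain control that is uniform over a growing set of levels.

## 4. Stratified Difference-in-means

**Theorem 4.1.** Under (A1), (A2), (B1), (B2) and (B3\*),

$$
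\sqrt n\,(\tilde\tau-\tau)/\sqrt{V_n}\xrightarrow{d}\mathcal N(0,1).\tag{3}
$$

Moreover, under (A1) and (B1) alone, $E\tilde\tau=\tau$ for every $n$ and $K$ if all $e_i(a)$ are positive.

Combining Theorems 3.1 and 4.1 gives the result for minimization.

**Corollary 4.1.** Consider minimization in Example 3.1 or 3.2, under (M), (A1) and (A2). If $K=o(n)$, then (3) holds. If $K\log K=o(n)$, then $P(\tilde\tau=\hat\tau)\to1$, so (3) also holds for $\hat\tau$.

**Remark 4.1.** By Proposition 2.1, Theorem 4.1 contains Theorem 4.1 of XLM, which additionally assumes convergence of the components of $V_n$. Theorem 3.1 shows that the extension is strict. The average stratum size may diverge arbitrarily slowly, whereas under minimization (B3) requires it to grow faster than $\log K$.

## 5. Variance Estimator

Let $\hat V_n=n^{-1}\sum_i\hat\psi_i^2$, where

$$
\hat\psi_i=\hat\mu_1(S_i)-\hat\mu_0(S_i)-\tilde\tau+\frac{\xi_i\{Y_i-\hat\mu_{A_i}(S_i)\}}{\pi_{A_i}(S_i)}.
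$$

**Theorem 5.1.** Assume (A2), (B1), (B2), (B4) and $\sup_{n,s,a}E\{Y_i^4(a)\mid S_i=s\}<\infty$. Then $\hat V_n-V_n=o_P(1)$. Consequently, $\tilde\tau\pm z_{1-\alpha/2}(\hat V_n/n)^{1/2}$ has limiting coverage $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.

The moment condition is the one XLM use for variance estimation, but no minimum cell size is needed.

## 6. Conclusion

In the two settings studied, minimization has two thresholds. All strata are balanced simultaneously exactly when $K\log K=o(n)$. Balance on average holds exactly when $K=o(n)$, and it suffices for inference with the usual variance once empty cells are handled.

The results do not settle the conjecture for three or more factors with a general joint distribution. There the symmetry of Example 3.1 and the monotone coupling of Example 3.2 are both unavailable. Minimization with unequal allocation is also not treated, and we do not claim that the exponents in (1) and (2) are optimal.

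## Appendix A. Proof of Main Results

Constants $c,C>0$ depend only on the constants in the assumptions. For minimization, let $\mathcal F_t$ be the history of the first $t$ strata and assignments. Since $E(\xi_{t+1}\mid\mathcal F_t,S_{t+1}=s)=-\rho\operatorname{sgn}f_t(s)$,

$$
D_n(s)=M(s)-\rho np(s)b(s),\qquad b(s)=\frac1n\sum_{t=0}^{n-1}\operatorname{sgn}f_t(s).\tag{4}
$$

Here $M(s)$ is the terminal value of a martingale with increments bounded by 2 and predictable variation at most $np(s)$. Therefore

$$
E\sum_sM(s)^2\le n,\qquad E\max_s\frac{|M(s)|}{np(s)}\le C\Big(\frac{K\log K}n\Big)^{1/2}.\tag{5}
$$

The second bound uses (M), $K\log K\le n$ and Lemma B.1.

### A.1 Proof of Proposition 2.1

*Part 1.* Fix $a$. Let $E_i$ be the event that unit $i$ is last in its stratum and leaves arm $a$ of that stratum empty. Let $c_i$ be its probability given $S^{(n)}$ and the earlier assignments. Then

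$$
\Xi_a:=\sum_ic_i=\sum_{s:\,n(s)>0}I_a(s)\{1-e_a(s)\}.
$$

Decomposing according to the first event that occurs,

$$
P\Big(\bigcup_iE_i\Big)=E\sum_ic_i1\{\text{no }E_k,\ k<i\}\ge E\big[\Xi_a1\{\text{no }E_k,\ k\le n\}\big].
$$

The left side tends to zero by (B3). Hence $\Xi=\Xi_0+\Xi_1=o_P(1)$.

With probability tending to one, $\Xi\le1/2$ and every cell has $n_a(s)/n(s)\ge c$. On this event, a cell with $I_a(s)=1$ has exactly one unit, so $n(s)\le C$ and

$$
0\le\kappa_a(s)-1=1/e_a(s)-1\le2\{1-e_a(s)\}.
$$

Thus $\max_{a,s}|\kappa_a(s)-1|\le2\Xi$, and (B3) gives $\Delta_n=o_P(1)$. On the same event,

$$
R_n\le\frac{C\Xi}n\max_{i,a}\{1+\mu_a^2(S_i)\},\qquad
\sqrt n|\tilde\tau-\hat\tau|\le\frac{C\Xi}{\sqrt n}\max_i|Y_i|.
$$

Both are $o_P(1)$ because second moments are bounded.

*Part 2.* Given $S^{(n)}$, the count $n_a(s)$ stochastically dominates a binomial variable with parameters $n(s)$ and $\eta$. Also $P\{I_a(s)=1\mid S^{(n)}\}\le(1-\eta)^{n(s)-1}$. The binomial lower tail gives

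$$
E\left[\Big\{\frac{n(s)}{n_a(s)\vee1}\Big\}^2+n(s)^2I_a(s)\,\Big|\,S^{(n)}\right]\le C.\tag{6}
$$

A stratum is nonempty with probability at most $1\wedge np(s)$. Hence, for every $B\ge1$,

$$
ER_n\le CB^2K/n+C\sum_aE\big[\mu_a^2(S_i)1\{|\mu_a(S_i)|>B\}\big].
$$

Letting $n\to\infty$ and then $B\to\infty$, (A1) gives $ER_n\to0$.

Let $J$ be an independent, uniformly chosen unit. Then $E\Delta_n=\sum_aE|g_a(S_J)-1/\pi_a(S_J)|$. By (6), $P\{I_a(S_J)=1\}\le CK/n$. By (B4), $n_a(S_J)/n(S_J)-\pi_a(S_J)=o_P(1)$. Thus $g_a(S_J)-1/\pi_a(S_J)=o_P(1)$. Its second moment is bounded by (6) and $\kappa_a(s)\le1/\eta$, so $E\Delta_n\to0$. ∎

### A.2 Proof of Proposition 3.1

Let $P_j$ average a function of $s$ uniformly over coordinate $j$, and let $P=P_1\cdots P_m$. These operators are commuting orthogonal projections, and they are contractions in $\ell^1$ and $\ell^\infty$. Telescoping gives, in either norm,

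$$
\|(I-P)z\|\le\sum_{j=1}^m\|(I-P_j)z\|.\tag{7}
$$

Also $L_j\le K2^{-m}$ for every $j$.

**Step 1: average balance.** We may assume $K\le n$. Put $\Gamma(s)=\rho np(s)b(s)$. For a stratum $s$ with $s_j=l$, let $s'$ be obtained by changing $l$ to $l'$. For $j\ge1$, Lemma B.4 gives

$$
E\|(I-P_j)\Gamma\|_1\le\frac1{L_j}\sum_{l\ne l'}\sum_{s:\,s_j=l}E|\Gamma(s)-\Gamma(s')|\le9B\sqrt{nL_j}+\frac nB.
$$

With $B=\lceil(n/L_j)^{1/4}\rceil$, this is at most $19n(L_j/n)^{1/4}$. Since $19m2^{-m/4}\le41$, (7) yields $E\|(I-P)\Gamma\|_1\le41n(K/n)^{1/4}$.

By (5), $E\|(I-P)M\|_1\le\sqrt{Kn}$. By Lemma B.2,

$$
E\|PD_n\|_1=E\sum_l|x_n(0,l)|\le(L_0n/w_0)^{1/2}.
$$

The identity $D_n=PD_n+(I-P)M-(I-P)\Gamma$ proves (1).

**Step 2: uniform balance.** Put $\delta_j=(L_j\log K/n)^{1/4}\le1$ and $B_j=\lceil1/\delta_j\rceil$. Apply Lemma B.4 with $B=2B_j$. Its tail bound, taken over at most $K^2$ pairs of strata, gives $E\max|\Phi|/n\le C\delta_j$.

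At any time omitted from $\Phi$, one of the two marginal imbalances exceeds $B_j$ in absolute value. Lemma B.3 bounds the expected maximal fraction of such times by $C(m+1)\delta_j$. Hence

$$
E\|(I-P_j)b\|_\infty\le C(m+1)\delta_j,\qquad j\ge1.
$$

Let $z(s)=D_n(s)/\{np(s)\}$. Then $Pz(s)=x_n(0,s_0)/\{nq_0(s_0)\}$, where $q_0$ is the distribution of factor 0. Lemma B.3 gives $E\|Pz\|_\infty\le C(m+1)\delta_0$. By (4), (5) and (7),

$$
E\|z\|_\infty\le C\Big(\frac{K\log K}n\Big)^{1/2}+C(m+1)^22^{-m/4}\Big(\frac{K\log K}n\Big)^{1/4}.
$$

The factor $(m+1)^22^{-m/4}$ is bounded, which proves (2). ∎

### A.3 Proof of Proposition 3.2

Assume without loss of generality that $L_1\le L_0$. Call the levels $u$ of factor 0 *rows*, the levels $v$ of factor 1 *columns*, and both *vertices*. By (4) and (5), it suffices to prove that

$$
\sum_sp(s)E|b(s)|\to0\ \text{ if }K=o(n),\qquad E\max_s|b(s)|\to0\ \text{ if }K\log K=o(n).\tag{8}
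$$

**Step 1: continuous time and moments.** Continue the trial indefinitely, and let units arrive according to an independent Poisson process of rate one. Define heights $h(u)=x(0,u)$ and $h(v)=-x(1,v)$, which sum to zero over all vertices. For the pair $(u,v)$ we have $f=w_0h(u)-w_1h(v)$. One unit of height moves from $v$ to $u$ at rate $p(u,v)(1-\rho\operatorname{sgn}f)/2$, and from $u$ to $v$ at rate $p(u,v)(1+\rho\operatorname{sgn}f)/2$.

Write $\langle Z\rangle=n^{-1}\int_0^nEZ_t\,dt$, identifying events with their indicators. Let $U,U'$ be uniform rows and $V,V'$ uniform columns, independent of one another and of everything else. We claim that

$$
\langle h(U)^2+h(V)^2\rangle\le C.\tag{9}
$$

Fix a state, and let a bar denote averaging over $U$ and $V$. Put $y_u=w_0h(u)$, $y_v=w_1h(v)$, $\phi(y)=y|y|$ and $Q=\overline{|\phi(y_U)-\phi(y_V)|}$.

Some column value $z$ satisfies $\overline{|\phi(y_U)-\phi(z)|}\le Q$, and then $\overline{|\phi(y_V)-\phi(z)|}\le2Q$. Because $(y-z)^2\le2|\phi(y)-\phi(z)|$, both $\overline{(y_U-z)^2}$ and $\overline{(y_V-z)^2}$ are at most $4Q$. The means of $y_U$ and $y_V$ have opposite signs or vanish, so $z^2\le4Q$. Hence $\overline{h(U)^2+h(V)^2}\le CQ$.

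The nonnegative function $w_0^2\sum_u|h(u)|^3+w_1^2\sum_v|h(v)|^3$ starts at zero. Its drift is at most

$$
\sum_{u,v}p(u,v)\big\{-3\rho|\phi(y_u)-\phi(y_v)|+C(1+|h(u)|+|h(v)|)\big\}\le C-c\,\overline{h(U)^2+h(V)^2}.
$$

Integration proves (9).

**Step 2: coupling with the mirror image.** Divide $[0,n]$ into $N$ equal blocks, with $N\to\infty$ and $NL_0=o(n)$. When $K\log K=o(n)$, choose $N$ so that also $N/\log K\to\infty$.

At the start of each block, set $h'=-h$ and run $h'$ with the same transition rules. Each possible jump is made by both copies at the smaller of their two rates, and by one copy alone at the excess rate. The rules are invariant under a change of sign. So, given the past at the start of a block, $h'$ has the law of $-h$ during that block. In particular, (9) holds for $h'$.

Let $\zeta=h-h'$ be the discrepancy, and let $f'$ be $f$ evaluated at $h'$. Call $(u,v)$ *active* if $\operatorname{sgn}f\ne\operatorname{sgn}f'$. The coupling has the following properties.

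- The total jump rate at $(u,v)$ is at most $2p(u,v)$. Joint jumps occur in each direction at rate at least $(1-\lambda)p(u,v)$ and leave $\zeta$ unchanged.
- Solo jumps occur only at active pairs, where their rate is at least $\rho p(u,v)$.
- If $f-f'=w_0\zeta(u)-w_1\zeta(v)$ is positive, a solo jump decreases $\zeta(u)$ by one and increases $\zeta(v)$ by one. If it is negative, the changes are reversed.

If $\zeta(u)\zeta(v)<0$, a solo jump therefore reduces $\|\zeta\|_1$ by two. We call this a cancellation. Otherwise it transfers one signed unit of discrepancy from a vertex with nonzero discrepancy to the other vertex, and $\|\zeta\|_1$ is unchanged.

**Step 3: changing heights without changing discrepancies.** A *tagged* vertex is one of $U,U',V,V'$, or a vertex chosen at the start of each block using the past of $(h,h')$. Within a block, the entries into a set $\mathcal E$ of states exceed the exits by at most one. If $\mathcal E$ is left at rate at most $r$, then

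$$
\langle\text{rate of entry into }\mathcal E\rangle\le r\langle\mathcal E\rangle+N/n.\tag{10}
$$

Let $G$ be a condition on the discrepancies of at most three tagged vertices, including a row $u$ and a column $v$. Joint jumps between $v$ and rows other than $u$ move $h(v)$ in either direction at rate at least $c/L_1$. They preserve $G$ and $h(u)$. All jumps involving these tagged vertices have total rate at most $C/L_1$. Thus (10) gives

$$
\langle G,\,h(u)=a,\,h(v)=k\rangle\le C\langle G,\,h(u)=a,\,h(v)=k\pm1\rangle+o(1).\tag{11}
$$

We obtain three implications for every fixed $B$.

- **(a)** If $G$ implies $\zeta(v)\ne0$ and $\zeta(u)\zeta(v)\le0$, and $\langle G,\,(u,v)\text{ active}\rangle\to0$, then $\langle G,\,|h(u)|\vee|h(v)|\le B\rangle\to0$.
- **(b)** If $G$ implies $\zeta(u)\ne0=\zeta(v)$, and $\langle G,\,(u,v)\text{ active}\rangle\to0$, then $\langle G,\,h(u)=0,\,|h(v)|\le B\rangle\to0$.
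- **(c)** If $G$ involves only rows and $\langle G,\,h(u)=0\rangle\to0$, then $\langle G,\,|h(u)|\le B\rangle\to0$.

For (a), we have $|f-f'|\ge w_1$. By at most $C(B+1)$ applications of (11), move $h(v)$ until $f\in[0,w_1)$ if $f>f'$, or until $f\in(-w_1,0]$ if $f<f'$. The pair is then active. For (b), move $h(v)$ to zero, where $f=0\ne f'$. For (c), repeat the derivation of (11) for $h(u)$ alone, with entry rate at least $c/L_0$ and exit rate at most $C/L_0$.

By (9), a restriction $|h|\le B$ on a uniformly chosen vertex can be removed by letting $B\to\infty$ after $n\to\infty$.

**Step 4: most rows have no discrepancy.** The number of cancellations in a block is at most $\|h\|_1$ at its start. This norm changes by at most two per arrival. Compare its starting value with its average over the first fraction $\delta$ of the block. By (9), its expected starting value, averaged over blocks, is at most $CL_0/\delta+2\delta n/N$. As $\delta$ is arbitrary, the expected total number of cancellations is $o(n)$.

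Consequently $\langle\zeta(U)\zeta(V)<0,\ (U,V)\text{ active}\rangle\to0$, and (a) gives

$$
\langle\zeta(U)\zeta(V)<0\rangle\to0.\tag{12}
$$

Next, let $G=\{\zeta(U)>0>\zeta(U')\}$ and $G'=G\cap\{\zeta(V)=0\}$. By (12), $\langle G\setminus G'\rangle\to0$. Solo jumps from rows with positive discrepancy enter the set $\{\zeta(V)>0>\zeta(U')\}$ at average rate at least $(c/L_1)\langle G',\,(U,V)\text{ active}\rangle$. That set is left at rate at most $C/L_1$. So (10) and (12) give $\langle G',\,(U,V)\text{ active}\rangle\to0$. Applying (b) to $G'$ and then (c) to $G$ yields

$$
\langle\zeta(U)>0>\zeta(U')\rangle\to0.\tag{13}
$$

For two columns, take $G=\{\zeta(V)>0>\zeta(V')\}$ and $G'=G\cap\{\zeta(U)=0\}$. The set $\{\zeta(U)>0>\zeta(V')\}$ is entered at average rate at least $(c/L_0)\langle G',\,(U,V)\text{ active}\rangle$ and is left at rate at most $C/L_1$. Along any subsequence on which $L_1/L_0$ is bounded away from zero, (10), (12) and (a) give $\langle G\rangle\to0$. Along a subsequence on which $L_1/L_0\to0$, columns form a vanishing fraction of the vertices.

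Let $\alpha_+$ and $\alpha_-$ be the fractions of all vertices with positive and negative discrepancy. We have shown that $\langle\alpha_+\alpha_-\rangle\to0$.

Since $\zeta$ sums to zero, its positive and negative parts have the same average $\nu$ over vertices. Let $Z$ be the average of $\zeta^2$. The Cauchy–Schwarz inequality gives $\nu^2\le\alpha_\pm Z$, so

$$
\langle\nu\rangle\le\langle\alpha_+\alpha_-\rangle^{1/4}\langle Z\rangle^{1/2}\to0
$$

by (9). Discrepancies are integers, and at least half of the vertices are rows. Hence

$$
\langle\zeta(U)\ne0\rangle\to0.\tag{14}
$$

**Step 5: control at every vertex.** We show that for every tagged vertex $x$ and every fixed integer $B$,

$$
\langle0<|\zeta(x)|\le2B,\ |h(x)|\le B\rangle\to0.\tag{15}
$$

First let $x=v$ be a column, and put $G'=\{0<|\zeta(v)|\le2B,\ \zeta(U)=0\}$. The process $|\zeta(v)|\wedge2B$ increases only through a row with nonzero discrepancy. Its average upward rate is therefore at most $(C/L_1)\langle\zeta(U)\ne0\rangle$. Its average downward rate is at least $(c/L_1)\langle G',\,(U,v)\text{ active}\rangle$. In each block, downward steps exceed upward steps by at most $2B$. Hence

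$$
\langle G',\,(U,v)\text{ active}\rangle\le C\langle\zeta(U)\ne0\rangle+CBNL_1/n\to0.
$$

Now (a) and (14) prove (15) for columns. Taking $v=V$ and using (9) for both copies gives $\langle\zeta(V)\ne0\rangle\to0$.

For a row $u$, put $G=\{0<|\zeta(u)|\le2B\}$ and $G'=G\cap\{\zeta(V)=0\}$. The same count gives

$$
\langle G',\,(u,V)\text{ active}\rangle\le C\langle\zeta(V)\ne0\rangle+CBNL_0/n\to0.
$$

Applying (b) to $G'$ and then (c) to $G$ proves (15) for rows.

**Step 6: averaging over blocks.** Let $E_k$ denote expectation given the past at the start of block $k$. Let $\epsilon_k$ be the maximum, over vertices $x$, of the $E_k$-expected fraction of that block during which $\zeta(x)\ne0$ and $|h(x)|\vee|h'(x)|\le B$. Applying (15) to a maximizing row and a maximizing column gives $N^{-1}\sum_kE\epsilon_k\to0$.

For $s=(u,v)$, let $b_k(s)$ be the block average of $\operatorname{sgn}f$. Let $r_k(s)$ be the fraction of the block during which $|h(u)|\vee|h(v)|>B$. The conditional means of $\operatorname{sgn}f$ and $\operatorname{sgn}f'$ are opposite, and the two signs agree if $\zeta(u)=\zeta(v)=0$. Therefore

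$$
|E_kb_k(s)|\le2\epsilon_k+2E_kr_k(s).
$$

Let $b^\circ(s)$ and $r^\circ(s)$ be the averages over blocks. Applying Lemma B.1 to the martingale differences $b_k-E_kb_k$ and $r_k-E_kr_k$ gives

$$
|b^\circ(s)|\le\frac2N\sum_k\epsilon_k+2r^\circ(s)+Z(s),\tag{16}
$$

where $Z(s)\ge0$, $EZ(s)\le CN^{-1/2}$ and $E\max_sZ(s)\le C(\log K/N)^{1/2}$.

It remains to return to discrete time. Let $\chi_t$, $t=0,\dots,n-1$, be the unit exponential holding times, which are independent of the discrete chain. For a function $\varphi$ of the state bounded by one, the discrete and continuous time averages differ by at most

$$
\frac1n\Big|\sum_t\varphi_t(\chi_t-1)\Big|+\frac1n\Big|\sum_t(\chi_t-1)\Big|.
$$

Since $Ee^{z(\chi_t-1)}\le e^{z^2}$ for $|z|\le1/2$, the expected maximum of this bound over $2K$ functions is $O\{(\log K/n)^{1/2}\}=o(1)$.

By (9) and (M), $\sum_sp(s)Er^\circ(s)\le C/B^2$. If $K\log K=o(n)$, Lemma B.3 and the preceding comparison give $\limsup_nE\max_sr^\circ(s)\le C/B$. Letting $n\to\infty$ and then $B\to\infty$ in (16) proves (8). ∎

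### A.4 Proof of Theorem 3.1

*Part 1.* Suppose $K\log K=o(n)$. Lemma B.1 gives $\max_s|n(s)/\{np(s)\}-1|=o_P(1)$, and $\min_snp(s)\to\infty$. Propositions 3.1 and 3.2 then give $\max_s|D_n(s)|/n(s)=o_P(1)$. This proves (B3) and the divergence of the smallest cell size.

Conversely, suppose $K\log K\ge cn$ along a subsequence, so that $K\to\infty$. Condition on $S^{(n)}$. At least $K/2$ strata have $n(s)\le2n/K\le C\log K$.

Each assignment increases $|D_t(s)|$ in its own stratum with conditional probability at least $1-\lambda$. Generate the assignments from independent uniform variables so that such an increase occurs whenever the variable is at most $1-\lambda$. Put

$$
k=\left\lceil\frac{\log K}{2\log\{1/(1-\lambda)\}}\right\rceil.
$$

In each stratum, the last $k\wedge n(s)$ variables are all at most $1-\lambda$ with probability at least $(1-\lambda)K^{-1/2}$. These events are independent across strata. With probability tending to one, one of them occurs in a stratum with $n(s)\le C\log K$. That stratum is empty or has $|D_n(s)|/n(s)\ge c'$ for a fixed $c'>0$. Thus (B3) fails.

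*Part 2.* Under (M), $L_0/w_0\le(m+1)L_0/\gamma\le K/\gamma$. So Propositions 3.1 and 3.2 give (B4) when $K=o(n)$, and Proposition 2.1 gives (B3\*).

If $K\ge cn$ along a subsequence, (B4) fails by definition. The fraction of units in singleton strata has expectation $\sum_sp(s)\{1-p(s)\}^{n-1}$, which is bounded away from zero by (M). This bounded fraction cannot tend to zero in probability. Each singleton has an empty cell, which contributes $2/n$ to $\Delta_n$. Thus (B3\*) fails. ∎

### A.5 Proof of Theorem 4.1

For unit $i$ in cell $(a,s)$, put $\omega_i=n(s)\kappa_a(s)/n_a(s)$ and $\tilde Y_i=Y_i-\mu_a(s)$. Empty cells have $\kappa_a(s)=0$. Hence $n(\tilde\tau-\tau)=T_1+T_2+T_3$, where

$$
T_1=\sum_i\{\tau(S_i)-\tau\},\qquad T_2=\sum_i\xi_i\omega_i\tilde Y_i,\qquad
T_3=\sum_{s,a}(2a-1)n(s)\{\kappa_a(s)-1\}\mu_a(s).
$$

If all assignment probabilities are positive, then $\kappa_a(s)$ has mean one given $S^{(n)}$ and the assignments before $i(s)$. Thus $ET_3=0$. Also $ET_1=0$, and $ET_2=0$ by (B1). This proves unbiasedness.

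**Step 1: $T_3$ is negligible.** Condition on $S^{(n)}$, fix $a$, and order the terms by $i(s)$. Whenever $e_a(s)>0$, the corresponding term is a martingale difference with conditional variance $n(s)^2I_a(s)\{1/e_a(s)-1\}\mu_a^2(s)$. It vanishes when $I_a(s)=0$.

Stop just before the accumulated contributions to $R_n$ would exceed $\delta$. This rule is predictable, and it excludes any term with $I_a(s)=1$ and $e_a(s)=0$. The stopped sum has second moment at most $\delta n$ and equals the full sum when $R_n\le\delta$. As $\delta>0$ is arbitrary, $T_3=o_P(\sqrt n)$.

**Step 2: $T_2$ is conditionally normal.** Given $(S^{(n)},A^{(n)})$, the $\tilde Y_i$ are independent and centered, with bounded moments of order $2+\varepsilon$. The conditional variance of $T_2/\sqrt n$ is

$$
\sum_{s,a}\frac{n(s)}ng_a(s)\sigma_a^2(s)=V_{nW}+o_P(1),\qquad V_{nW}=\sum_aE\frac{\sigma_a^2(S_i)}{\pi_a(S_i)},
$$

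by $\Delta_n=o_P(1)$ and Chebyshev's inequality. Similarly, $\sum_i\omega_i^2=O_P(n)$.

In a nonempty cell, $\omega_i\le g_a(s)$ and $\omega_i^2\le n(s)g_a(s)$. Treating $g_a(s)\le2/\pi_a(s)$ and its complement separately gives $\max_i\omega_i^2\le C+2n\Delta_n=o_P(n)$. Hence $n^{-1-\varepsilon/2}\sum_i\omega_i^{2+\varepsilon}=o_P(1)$. Lyapunov's theorem, applied along almost surely convergent subsequences, yields

$$
E\{e^{\mathrm itT_2/\sqrt n}\mid S^{(n)},A^{(n)}\}-e^{-t^2V_{nW}/2}=o_P(1).
$$

**Step 3: combination.** The sum $T_1$ is a function of $S^{(n)}$, and its i.i.d. summands have bounded moments of order $2+\varepsilon$. So $Ee^{\mathrm itT_1/\sqrt n}-e^{-t^2\operatorname{var}\{\tau(S_i)\}/2}\to0$. Conditioning and bounded convergence give

$$
Ee^{\mathrm it(T_1+T_2)/\sqrt n}-e^{-t^2V_n/2}\to0.
$$

The sequence $V_n$ is bounded and eventually bounded away from zero, which proves (3). ∎

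### A.6 Proof of Theorem 5.1

Let $\psi_i=\tau(S_i)-\tau+\xi_i\tilde Y_i/\pi_{A_i}(S_i)$. Given $(S^{(n)},A^{(n)})$, the average $n^{-1}\sum_i\psi_i^2$ has variance $O(1/n)$ and mean

$$
\frac1n\sum_i\{\tau(S_i)-\tau\}^2+\sum_{s,a}\frac{n_a(s)\sigma_a^2(s)}{n\pi_a^2(s)}=V_n+o_P(1),
$$

by (B4).

The means $\mu_a(s)$ are bounded. So the conditional mean squared error of $\hat\mu_a(s)$ is at most $C/\{n_a(s)\vee1\}$, also for empty cells. By (6),

$$
E\sum_{s,a}\frac{n(s)}n\{\hat\mu_a(s)-\mu_a(s)\}^2\le CK/n\to0.
$$

Together with $\tilde\tau-\tau=o_P(1)$, this gives $n^{-1}\sum_i(\hat\psi_i-\psi_i)^2=o_P(1)$. The Cauchy–Schwarz inequality proves consistency. Coverage follows from Proposition 2.1 and Theorem 4.1. ∎

## Appendix B. Auxiliary Results

### B.1 Martingale inequalities

**Lemma B.1 (Azuma, 1967; Freedman, 1975).** Let $Z$ be a sum of $k$ martingale differences bounded in absolute value by $d$, with predictable variation at most $v$. Then

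$$
P(|Z|\ge y)\le2e^{-y^2/(2kd^2)},\qquad P(|Z|\ge y)\le2e^{-y^2/(2v+2dy)}.
$$

Consequently, by a union bound and integration, the expected maximum absolute value of $J\ge2$ such sums is at most $Cd\sqrt{k\log J}$, and also at most $C(\sqrt{v\log J}+d\log J)$.

### B.2 Marginal imbalances

Put $W_t=\sum_{j,l}w_jx_t(j,l)^2$ and $F_t=\sum_sp(s)|f_t(s)|$. Let $q_j(l)$ be the probability of level $l$ of factor $j$. The first lemma is the standard quadratic drift identity; compare Hu and Zhang (2020).

**Lemma B.2.** $EW_n+2\rho\sum_{t<n}EF_t=n$.

*Proof.* Take expectations in $W_{t+1}-W_t=2\xi_{t+1}f_t(S_{t+1})+1$ and sum. ∎

**Lemma B.3.** Assume (M) and $K\log K\le n$. For each factor $j$ and every $B\ge1$,

$$
E\max_l\left[\frac{|x_n(j,l)|}{nq_j(l)}+\frac1n\sum_{t<n}1\{|x_t(j,l)|>B\}\right]\le C\left\{\frac{m+1}B+\Big(\frac{L_j\log K}n\Big)^{1/2}+\frac{BL_j}n\right\}.
$$

*Proof.* Write $f_t(s)=w_jx_t(j,s_j)+y_t(s)$, where $y_t$ does not depend on $s_j$. Let $T_t=\sum_{i\le t}\xi_i$.

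The uniform average of $|f_t|$ over strata is at most $F_t/\gamma$. The uniform average of $f_t$ is $T_t\sum_kw_k/L_k$, so $w_j|T_t|/L_j\le F_t/\gamma$. Averaging $f_t$ over coordinate $j$ alone gives $y_t+w_jT_t/L_j$. Thus the uniform average of $|y_t|$ is at most $2F_t/\gamma$, and (M) implies

$$
\sum_{s:\,s_j=l}p(s)|y_t(s)|\le Cq_j(l)F_t.\tag{17}
$$

Let $H(x)=x^2/(2B)$ for $|x|\le B$, and $H(x)=|x|-B/2$ otherwise. Then $H(x\pm1)-H(x)\le\pm H'(x)+1/(2B)$. Considering $|y|<w_j|x|$ and its complement shows that

$$
H'(x)\operatorname{sgn}(w_jx+y)\ge|H'(x)|-\frac{2|y|}{w_jB}.
$$

Apply these inequalities and (17) to the drift of $H\{x_t(j,l)\}$. With $q=q_j(l)$,

$$
H\{x_n(j,l)\}+\rho q\sum_{t<n}|H'\{x_t(j,l)\}|\le\frac{nq}{2B}+\frac{C(m+1)q}B\sum_{t<n}F_t+Z_l.
$$

Here $Z_l$ is a martingale sum with increments bounded by 2 and predictable variation at most $nq$. Lemma B.1 gives $E\max_l|Z_l|\le C(n\log K/L_j)^{1/2}$.

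Divide by $nq$, take the maximum over $l$, and use Lemma B.2. The conclusion follows because $|x|\le H(x)+B/2$, and $|H'(x)|=1$ when $|x|>B$. ∎

### B.3 Exchanging two levels

**Lemma B.4.** In Example 3.1, fix $j\ge1$, distinct levels $l,l'$ of factor $j$, and an integer $B\ge1$. For a stratum $s$ with $s_j=l$, let $s'$ be obtained by changing $l$ to $l'$. Define

$$
X_t=x_t(j,l)-x_t(j,l'),\qquad d_t(s)=\operatorname{sgn}f_t(s)-\operatorname{sgn}f_t(s'),\qquad
\Phi=\sum_{t<n}d_t(s)1\{|X_t|\le B\}.
$$

Then

$$
P(|\Phi|\ge y)\le2\exp\Big(-\frac{y^2}{144nL_jB^2}\Big),\qquad E|\Phi|\le9B\sqrt{nL_j},\tag{18}
$$

$$
\rho\sum_{s:\,s_j=l}p(s)\sum_{t<n}E\big[|d_t(s)|1\{|X_t|>B\}\big]\le\frac n{L_jB}.\tag{19}
$$

*Proof.* Write $L=L_j$. Since $f_t(s)-f_t(s')=w_jX_t$, we have $d_t(s)X_t\ge0$, and $d_t(s)=0$ when $X_t=0$. The process $X_t$ moves by $\pm1$ with total probability $2/L$ and otherwise stays put. Its drift is $-\alpha_t\operatorname{sgn}X_t$, where $\alpha_t=\rho\sum_{s:\,s_j=l}p(s)|d_t(s)|$. Therefore

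$$
EX_n^2+2\sum_{t<n}E(\alpha_t|X_t|)=2n/L,
$$

which proves (19).

For (18), fix $t$ and let $\sigma=\min\{r\ge t:X_r=0\}\wedge n$. For integers $y\ge0$, put $\Psi(y)=\sum_{k=1}^y(B+1-k)_+$. This function is nondecreasing and bounded by $B^2$. Its second difference at $y\ge1$ is $-1\{y\le B\}$.

Away from zero, $|X_r|$ increases with probability at most $1/L$ and decreases with probability at least $1/L$. The drift of $\Psi(|X_r|)$ before $\sigma$ is therefore at most $-1\{|X_r|\le B\}/L$. Optional stopping gives

$$
E\Big[\sum_{t\le r<\sigma}1\{|X_r|\le B\}\,\Big|\,\mathcal F_t\Big]\le\theta:=LB^2.
$$

The marginal imbalances form a Markov chain whose transition law is invariant under exchanging $l$ and $l'$. This exchange fixes every state with $X=0$ and changes the sign of each summand of $\Phi$. By the strong Markov property, the summands from time $\sigma$ onward have conditional mean zero. Hence $E\Phi=0$, and

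$$
E(\Phi\mid\mathcal F_t)=\sum_{r<t}d_r(s)1\{|X_r|\le B\}+G_t,\qquad|G_t|\le2\theta.
$$

If $\theta\le n$, sample this martingale at multiples of $\theta$ and at $n$. There are at most $2n/\theta$ increments, each bounded by $6\theta$. If $\theta>n$, use a single increment bounded by $2n$. In either case the squared bounds sum to at most $72n\theta$. Lemma B.1 and the bound $E\Phi^2\le72n\theta$ give (18). ∎
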